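\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\d{\mathrm{d}}
\def\id{\mathbf{1}}
\def\eps{\varepsilon}
\newcommand{\cl}[1]{\langle #1\rangle}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\Large\bf On the number of switches needed to stabilize\\ jump-diffusion stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Guo stabilize a switched jump-diffusion with almost surely finitely many switches, given a local Lyapunov function for one mode and a global drift condition for the best mode. We determine how far this conclusion can be made quantitative for globally Lipschitz coefficients with locally bounded jumps. The hypotheses imply no tail estimate: for each positive sequence $a_n\to0$, we construct a two-mode system in $\R^4$ and an initial state from which the number $N$ of switches of every stabilizing law violates $\P(N\ge n)=O(a_n)$. In contrast, if a budget of $n$ switches is known in advance, the failure probability can always be made $O(1/\log n)$. With bounded drifts, no jumps and standard Brownian noise away from the target, a single hysteresis law achieves $\P(N>n)=O(n^{-1/2})$. Neither order can be improved in its class. We also obtain a scalar diffusion that satisfies the hypotheses but cannot be stabilized under any minimum or average dwell time.
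\end{abstract}

\section{Introduction}

A system driven by Brownian and Poisson noise can often be stabilized by alternating between controllers, none of which succeeds alone. Every change of controller has a cost, so the number of changes is a basic measure of such a design. Hysteresis~\cite{MMG} is the usual way to keep this number small. In deterministic supervisory control it comes with explicit bounds on the number of switches~\cite{HLM}, which can be combined with the theory of average dwell time~\cite{HM}.

For stochastic systems, Mirrahimi and van Handel~\cite{MvH} used two nested neighbourhoods of the target to stabilize quantum filters with finitely many switches; see~\cite{LZGD} for a recent survey. Liang and Guo~\cite{LG} developed this idea for jump-diffusion stochastic differential equations (SDEs) on a Euclidean space. They assume that one mode has a local Lyapunov function and that, away from the target, some mode decreases a function $V$ at a fixed rate. Under a further condition on the jumps, their hysteresis law $\sigma_1$ stabilizes the target, and its total number $N$ of switches is almost surely finite~\cite[Theorem~3.6]{LG}. They do not estimate $N$, and they list dwell-time constraints as a direction for future work.

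A related literature measures the loss caused by holding a control constant on a time grid. For controlled diffusions on a fixed horizon, Krylov~\cite{Kr} and Jakobsen, Picarelli and Reisinger~\cite{JPR} bound the loss by a power of the mesh. Near-optimality results for piecewise constant policies appear in~\cite{PY,PR}. Stabilization has no fixed horizon, and we will see that the loss need not be polynomially small. We know of no earlier bounds, upper or lower, on the distribution of $N$ under the hypotheses of~\cite{LG}.

We ask what the best possible switching law can guarantee under these hypotheses, stated below as \textbf{H0}--\textbf{H2}. The answer has three parts.
\begin{enumerate}
\item \textbf{No tail bound for a single law.} For each nondecreasing unbounded $\chi\ge0$, there are a system and an initial state from which every stabilizing law has $\E\chi(N)=\infty$ (Theorem~\ref{thm:notail}). Thus ``$N<\infty$ almost surely'' cannot be strengthened to any moment bound, even by changing the law.
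\item \textbf{A known budget.} A law designed for at most $n$ switches can fail with probability as small as $O(1/\log n)$ (Theorem~\ref{thm:log}). No sequence of smaller order is valid for all systems (Theorem~\ref{thm:loglower}).
\item \textbf{Nondegenerate noise.} Suppose that the drifts are bounded, there are no jumps, and the noise is a standard Brownian motion away from the target. Then the rule $\sigma_1$, run with a solution of a Bellman equation in place of $V$, gives $\P(N>n)=O(n^{-1/2})$ (Theorem~\ref{thm:sqrt}). This order is optimal already on the line, where a dwell-time constraint can also make stabilization impossible (Theorem~\ref{thm:sqrtlower}).
\end{enumerate}
The lower bounds use two modes. They apply to all laws, including randomized and history-dependent ones.

\subsection{Preliminaries: Switching laws and standing hypotheses}

We work with a filtration $(\F_t)$ satisfying the usual conditions. It carries independent Brownian motions $W^k$ in $\R^p$ and Poisson random measures $\Pi^k$ on $\R_+\times[-c,c]$ with Lebesgue intensity, for $k\in[m]=\{1,\dots,m\}$. Write $\tilde\Pi^k$ for the compensated measures. The state $X_t\in\R^d$ solves
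\begin{equation}\label{eq:sde}
\d X_t=\sum_{k=1}^m\id_{\{u_t=k\}}\Big(f_k(X_{t-})\,\d t+g_k(X_{t-})\,\d W^k_t+\int_{|\zeta|\le c}h_k(X_{t-},\zeta)\,\tilde\Pi^k(\d t,\d\zeta)\Big),
\end{equation}
and the target is the origin. The generator of mode $k$ is
\[
\A_k\varphi=f_k\cdot\nabla\varphi+\tfrac12\mathrm{Tr}(g_k^\top D^2\varphi\,g_k)+\int_{|\zeta|\le c}\big(\varphi(\cdot+h_k)-\varphi-h_k\cdot\nabla\varphi\big)\,\d\zeta .
\]

\begin{definition}
A \emph{law} is an adapted left-continuous process $u$ with values in $[m]$ that changes value finitely often on bounded intervals. Its total number of changes is $N\le\infty$. It is \emph{stabilizing from $x$} if $\P_x(X_t\to0)=1$. The least failure probability with $n$ switches is
\[
q_n(x):=\inf\big\{\P_x(X_t\not\to0):\ u\text{ is a law with }N\le n\text{ a.s.}\big\}.
\]
\end{definition}

By freezing a law after its $n$-th switch, we see that
\begin{equation}\label{eq:freeze}
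\P_x(N>n)\ge q_n(x)\quad\text{for every law that is stabilizing from }x.
\end{equation}

Let $\mathcal K$ be the class of continuous nondecreasing functions $\R_+\to\R_+$ that vanish exactly at $0$.

\begin{assumption}\leavevmode
\begin{itemize}
\item[\textbf{\emph{H0}}:] The maps $f_k$, $g_k$ and $x\mapsto h_k(x,\cdot)\in L^2([-c,c])$ are globally Lipschitz, and each $h_k$ is bounded on bounded sets.
\item[\textbf{\emph{H1}}:] There are a mode $\mathbf j$, a radius $l>0$, functions $\mu_1,\mu_2,\nu\in\mathcal K$ and $\mathsf V\in C^2(\R^d,\R_+)$ with $\mu_1(|x|)\le\mathsf V(x)\le\mu_2(|x|)$ and $\A_{\mathbf j}\mathsf V(x)\le-\nu(|x|)$ for $|x|\le l$, and $\mathsf V(x)\ge\mu_1(l)$ for $|x|\ge l$.
\item[\textbf{\emph{H2}}:] There are $r_0\in(0,l)$ with $\mu_2(r_0)<\mu_1(l)$, a constant $\delta>0$, and $V\in C^2(\R^d,\R_+)$ vanishing exactly at $0$, with $\min_k\A_kV(x)<-\delta$ for $|x|\ge r_0$.
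\end{itemize}
\end{assumption}

\begin{remark}\label{rem:source}
These are the Lipschitz condition and Assumption~3.2 of~\cite{LG}, where $r_0$ is written $l^*-\epsilon$, with two additions. We require locally bounded jumps, and we state the last inequality of \textbf{H1}, which is used at the exit point in the proof of~\cite[Lemma~3.5]{LG}. That paper has $p=1$ and matrix-valued states. Our examples have $p=1$ and live in $\R^4\cong\R^{2\times2}$ or in $\R$.

Liang and Guo also forbid jumps out of the active regions
\[
\Theta_k=\{|x|\ge r_0:\ \A_kV<r\min\nolimits_i\A_iV\},\qquad 0<r<1,
\]
and $\{|x|<l\}$~\cite[Assumption~1.1]{LG}. Our examples satisfy this \emph{no-crossing condition}, and our upper bounds do not need it.
\end{remark}

Fix $r_0<r_1<r_2<l$ with $\alpha:=\mu_2(r_2)/\mu_1(l)<1$, and put $\mathsf B=\{|x|\le r_2\}$. A \emph{local phase} starts in $\mathsf B$ and holds mode $\mathbf j$ until $|X_t|\ge l$. The next lemma is the argument of~\cite{MvH,LG}.

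\begin{lemma}\label{lem:local}
Given the past, a local phase ends with probability at most $\alpha$. If it ends, it does so in a fixed bounded set. If it does not end, then $X_t\to0$ almost surely.
\end{lemma}
\begin{proof}
Let $\tau$ be the end of the phase. The process $\mathsf V(X_{t\wedge\tau})$ is a nonnegative supermartingale, which gives the first claim. The second follows from \textbf{H0}. Since $\E\int_0^\tau\nu(|X_t|)\,\d t<\infty$, we have $\liminf|X_t|=0$ on $\{\tau=\infty\}$. The supermartingale converges, so on this event its limit is $0$ and $\mu_1(|X_t|)\to0$.
\end{proof}

Throughout, $C$ denotes a constant that may depend on the system and change from line to line.

\section{Stabilization with a budget of switches}\label{sec:budget}

The order $1/\log n$ has a simple origin. Lipschitz dynamics amplify errors by at most $e^{CT}$ in time $T$, so $n$ switches suffice to imitate any control up to a time of order $\log n$. By \textbf{H2}, some control needs longer than $T$ to reach $\mathsf B$ only with probability $O(1/T)$. The modes have different noises, so we compare value functions. We use a discrete-time form of Krylov's method of shaking the coefficients~\cite{Kr}, implemented with sup-convolutions~\cite{CIL}.

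\begin{lemma}\label{lem:reach}
Assume \emph{\textbf{H0}--\textbf{H2}} and let $\mathcal D\subset\R^d$ be bounded. There is $C_{\mathcal D}$ with the following property. For each $n\ge2$ there are $\eta>0$ and a law that chooses its mode only at the times $0,\eta,\dots,(n-1)\eta$, such that
\[
\P_x\big(X_{i\eta}\notin\mathsf B\text{ for all }0\le i\le n\big)\le C_{\mathcal D}/\log n,\qquad x\in\mathcal D .
\]
\end{lemma}
\begin{proof}
We may assume that $n$ is large. Let $T\ge1$, $\eta=T/n\le1$, $\eps\in(0,1)$ and $R>1+\sup_{\mathcal D}|x|$. These parameters are chosen at the end, and the constants do not depend on them.

\smallskip\noindent\emph{Step 1: the law.} Let $\Delta^k(x)$ be the increment over time $\eta$ of mode $k$ started at $x$, and let $P^k\varphi(x)=\E\varphi(x+\Delta^k(x))$. Define Borel functions with values in $[0,1]$ by
\[
v_n=\id_{\mathsf B^c},\qquad v_i=\id_{\mathsf B^c}\min_kP^kv_{i+1}.
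\]
At time $i\eta$ the law selects the least minimizing $k$. The probability in the statement is then $v_0(x)$. Note that $v_i\le P^kv_{i+1}$ everywhere, for every $k$.

\smallskip\noindent\emph{Step 2: smoothing.} By Lemma~\ref{lem:moments}(c), there is $C_1$ such that, whenever $|x'-x|\le\eps$,
\begin{equation}\label{eq:couple}
\E|x'+\Delta^k(x)-y-\Delta^k(y)|^2+\eps^2\le(1+C_1\eta)\big(|x'-y|^2+\eps^2\big).
\end{equation}
Put $K_i=4(r_2-r_1)^{-2}(1+C_1\eta)^{n-i}$, so that $K_0\le Ce^{C_1T}$. We require
\begin{equation}\label{eq:small}
\eps\le(r_2-r_1)/2,\qquad K_0\eps^2\le1 .
\end{equation}
The continuous functions
\[
\bar v_i(x)=\sup_y\big\{v_i(y)-K_i(|x-y|^2+\eps^2)\big\}
\]
then take values in $[-1,1]$. For $|x'-x|\le\eps$ and any $y$, the definition of $\bar v_{i+1}$ and \eqref{eq:couple} give
\[
v_i(y)\le\E v_{i+1}(y+\Delta^k(y))\le\E\bar v_{i+1}(x'+\Delta^k(x))+K_i\big(|x'-y|^2+\eps^2\big).
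\]
Hence $\bar v_i(x')\le\E\bar v_{i+1}(x'+\Delta^k(x))$. Let $w_i$ be the convolution of $\bar v_i$ with a standard mollifier of radius $\eps$. Averaging over $x'$ gives the first of the following properties, and the other two are immediate:
\begin{equation}\label{eq:w}
w_i\le\min_kP^kw_{i+1},\qquad\|w_i\|_{C^3}\le C\eps^{-3},\qquad w_0\ge v_0-2K_0\eps^2 .
\end{equation}
Moreover, $w_i(x)\le\id_{\{|x|>r_1\}}$. Indeed, if $|x'|\le r_1+\eps$, then each $y$ has either $v_i(y)=0$ or $K_i|x'-y|^2\ge1$, so $\bar v_i(x')\le0$.

Now let $X$ be driven by an arbitrary law from $x\in\mathcal D$. Let $\iota$ be the first $i\le n$ with $|X_{i\eta}|\notin(r_1,R]$, and put $\iota=n$ if there is none. We apply Lemma~\ref{lem:moments}(d) to $w_{i+1}$ on $\{i<\iota\}$, sum over $i$, and use \eqref{eq:w}. This yields
\begin{equation}\label{eq:compare}
v_0(x)\le\P_x(|X_{\iota\eta}|>r_1)+2K_0\eps^2+Cn\eps^{-3}R^3\eta^{3/2}.
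\end{equation}

\smallskip\noindent\emph{Step 3: a comparison law.} Consider the law that selects a minimizer of $\A_kV(X_t)$ at every multiple of a very small $\eta'>0$. Let $\tau=\inf\{t:|X_t|\le r_0\}$ and $\sigma=\inf\{t:|X_t|>R\}$. By \textbf{H0}, each $\A_kV$ is uniformly continuous on $\{|x|\le R\}$. Dynkin's formula, \textbf{H2} and Lemma~\ref{lem:moments}(a) therefore give
\[
0\le\E V(X_{\tau\wedge\sigma\wedge T})\le V(x)-\delta\,\E[\tau\wedge\sigma\wedge T]+o(1)\qquad(\eta'\to0).
\]
For small $\eta'$ it follows that $\P(\tau\wedge\sigma\ge T/2)\le2(V(x)+1)/(\delta T)$. Lemma~\ref{lem:moments}(b) gives $\P(\sigma\le T)\le e^{CT}(1+|x|^2)R^{-2}$. Outside these two events we have $\tau<T/2$. By Lemma~\ref{lem:moments}(a), except on an event of probability $C\eta$, the state has norm at most $r_1$ at the first multiple of $\eta$ after $\tau$. In that case $|X_{\iota\eta}|\le r_1$. Thus \eqref{eq:compare} becomes
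\[
v_0(x)\le C_{\mathcal D}\Big(\frac1T+e^{CT}(R^{-2}+\eps^2)+\frac Tn+\frac{R^3T^{3/2}}{\eps^3\sqrt n}\Big).
\]
Take $R=1/\eps=n^{1/24}$ and $T=\gamma\log n$, with $\gamma>0$ so small that $e^{CT}\le n^{1/24}$. For large $n$ all the requirements hold, including \eqref{eq:small}, and every term after the first is $O(n^{-1/24})$.
\end{proof}

\begin{theorem}\label{thm:log}
Under \emph{\textbf{H0}--\textbf{H2}}, we have $q_n(x)=O(1/\log n)$, uniformly for $x$ in bounded sets.
\end{theorem}
\begin{proof}
Let $\mathcal D$ contain the initial states and all endpoints of local phases. A round applies the law of Lemma~\ref{lem:reach} until the state is in $\mathsf B$ at a grid time, and then runs a local phase. We stop switching if a round misses $\mathsf B$ or if $n$ rounds have ended. Each round costs at most $n+1$ switches. By Lemma~\ref{lem:local}, round $i+1$ starts with probability at most $\alpha^i$. Hence
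\[
q_{n(n+1)}(x)\le\frac{C_{\mathcal D}}{(1-\alpha)\log n}+\alpha^n .
\]
The claim follows because $q_n$ is nonincreasing in $n$.
\end{proof}

\section{Lower bounds on the number of switches}\label{sec:lower}

One family of systems gives both the absence of tail bounds and the optimality of Theorem~\ref{thm:log}.

\subsection{Design of the system and verification of the hypotheses}

Write $\cl t=\min\{1,\max\{t,0\}\}$ and $\sat t=\sgn(t)\cl{|t|}$. The parameters are smooth, Lipschitz, nonincreasing functions $\eps_0,\eps_1,\eps_2:\R\to(0,\frac12]$ with
\begin{equation}\label{eq:widths}
|\eps_0'|\le1,\qquad\eps_2\le\eps_1,\qquad\int_0^\infty e^{-t}\log\frac1{\eps_1(t)}\,\d t<\infty .
\end{equation}
The state is $x=(s,\xi,y,z)\in\R^4$ and the modes are $u=\pm1$. Set
\begin{align*}
\eps&=\eps_1(\xi)+\big(\eps_2(\xi)-\eps_1(\xi)\big)\cl{|y|-1},\\
b&=\min\big\{\sat s,\ (11-s)_+,\ (|s-4|-\eps)_++(\eps-|z|)_+\big\}.
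\end{align*}
Between the rings of a Poisson clock of rate one, the state follows
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot s&=-b,&\dot y&=u\cl{s-10}-\cl{2-s}\sat y,\\
\dot\xi&=\cl{s-10}-\cl{2-s}\sat\xi,\qquad&\dot z&=u\cl{s-1}\cl{6-s}-\cl{2-s}\sat z .
\end{aligned}
\end{equation}
At a ring, $\xi$ and $z$ are unchanged, and
\begin{equation}\label{eq:jump}
s\mapsto\min\{s,9\},\qquad y\mapsto y+\sgn(y)\cl{s-6}\cl{9-s}\cl{|y|-\eps_0(\xi)} .
\end{equation}
This is \eqref{eq:sde} with $c=\frac12$ and $g_u=0$. Here $h_u$ is the increment in \eqref{eq:jump}, and $f_u$ is the vector field \eqref{eq:flow} plus $h_u$. The clock counts the atoms of the active Poisson measure. Under any law its compensator is $t$, so it is an $(\F_t)$-Poisson process.

The mechanism is as follows. The coordinate $s$ must descend from $11$ to $0$. It waits at $11$ for the first ring, while $\xi$ records the waiting time and the controller steers $y$. After that ring the controller loses access to $y$, and later rings amplify any excess of $|y|$ over $\eps_0(\xi)$. At $s=4$ there is a barrier, in which $s$ moves only while $|z|<\eps$. To cross it, the controller must drive $z$ back and forth about $1/\eps$ times, although this can be done in time of order $\log(1/\eps)$. A large value of $|y|$ selects the more expensive barrier $\eps=\eps_2$.

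\begin{lemma}\label{lem:hyp}
The system \eqref{eq:flow}--\eqref{eq:jump} satisfies \emph{\textbf{H0}--\textbf{H2}} and the no-crossing condition.
\end{lemma}
\begin{proof}
The coefficients are built from Lipschitz functions by sums, minima, compositions and products of bounded factors. The function $\sgn(y)\cl{|y|-\eps_0(\xi)}$ is also Lipschitz. So \textbf{H0} holds. On $\{|x|\le1\}$ both modes reduce to $\dot x=-x$. So \textbf{H1} holds with $l=1$, $\mathsf V=|x|^2$ and $\mu_1(t)=\mu_2(t)=t^2$. We prove \textbf{H2} with $r_0=\frac12$ and $\delta=\frac16$.

\smallskip\noindent\emph{Step 1: the function $V$.} Let $\phi(t)=\sqrt{1+t^2}-1$. Choose smooth nondecreasing functions $\theta,\kappa,\psi:\R\to[0,1]$ that rise from $0$ to $1$ across $[2,3]$, $[9,10]$ and $[\frac12,1]$ respectively. For $i=1,2$, put
\begin{gather*}
\Phi_i=\arsinh\frac{s-4}{\eps_i(\xi)}+\arsinh\frac2{\eps_i(\xi)},\qquad M_i(\xi)=2\arsinh\frac6{\eps_i(\xi)},\\
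\Psi=\psi\Big(\frac{|y|}{\eps_0(\xi)}\Big),\qquad F(\xi)=\int_0^\infty e^{-t}\big(M_1(\xi+t)+2\big)\,\d t .
\end{gather*}
The $M_i$ are nondecreasing, and $0\le\Phi_i\le M_i(\xi)$ for $2\le s\le10$. By \eqref{eq:widths}, $F$ is finite. It satisfies $F\ge M_1+2$ and $F'=F-M_1-2$. Define
\begin{align*}
V={}&2\phi(s)+\phi(\xi)+\phi(y)+\phi(z)+\theta(s)\sqrt{z^2+\eps_2(\xi)^2}\\
&+\theta(s)\big(1-\kappa(s)\big)\big(\Phi_1+\Psi\Phi_2\big)+\kappa(s)\big(F(\xi)+\Psi M_2(\xi+|y|)\big).
\end{align*}
Since $\Psi$ vanishes near $y=0$, the function $V$ is smooth. It is nonnegative and vanishes only at $0$. It is even in $y$ and in $z$, and nondecreasing in $|y|$ and in $|z|$. The bounds on $\Phi_i$ show that $V-2\phi(s)$ is nondecreasing in $s$.

Choose $u=-\sgn z$ when $s<6$ and $u=-\sgn y$ when $s>10$, taking either mode if the sign is zero. For $6\le s\le10$ the two modes coincide. We now bound $\A_uV$.

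\smallskip\noindent\emph{Step 2: $s\le2$.} Here $b=\sat s$, there are no jumps, and only the first four terms of $V$ contribute. We have $\phi'(t)\sat t\ge\min\{1,t^2\}/\sqrt2$. If $s\le1$ and $|x|\ge\frac12$, this gives $\A_uV\le-1/(4\sqrt2)<-\frac16$. If $1\le s\le2$, it gives $\A_uV\le-\sqrt2$.

\smallskip\noindent\emph{Step 3: $2\le s\le6$.} There are no jumps, $\xi$ and $y$ are constant, and
\[
\A_uV=-b\,\partial_sV-\cl{6-s}\,|\partial_zV| .
\]
If $b\ge\frac12$, this is at most $-\phi'(2)<-\frac16$. Suppose that $b<\frac12$. Then $3<s<5$, so $\theta=\cl{6-s}=1$ and $\kappa=0$. If $|z|\ge\eps/2$, then $|\partial_zV|\ge|z|/\sqrt{z^2+\eps_2^2}\ge1/\sqrt5$. If $|z|<\eps/2$, then
\[
b\ge(|s-4|-\eps)_++\frac\eps2\ge\frac13\sqrt{(s-4)^2+\eps^2},\qquad\text{while}\quad\partial_s\Phi_i=\frac1{\sqrt{(s-4)^2+\eps_i^2}} .
\]
For $|y|\le1$ we have $\eps=\eps_1$, so $b\,\partial_s\Phi_1\ge\frac13$. For $|y|>1$ we have $\Psi=1$ and $\eps\ge\eps_2$, so $b\,\Psi\,\partial_s\Phi_2\ge\frac13$. In every case $\A_uV<-\frac16$.

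\smallskip\noindent\emph{Step 4: $6\le s\le10$.} The flow moves only $s$, and $b=1$. A jump with $s>9$ lowers $s$, and hence lowers $V$. A nontrivial jump with $s\le9$ raises $|y|$ by at most $1$, with $\kappa=0$ and $\Psi=1$ both before and after. Therefore $\A_uV\le-2\phi'(6)+1<-\frac16$.

\smallskip\noindent\emph{Step 5: $s\ge10$.} Put $v=\cl{s-10}$. Along the flow, $\dot\xi=v$ and, for $y\ne0$, $\frac{\d}{\d t}|y|=-v$. So $\xi+|y|$ is constant where $\Psi>0$. Where $\Psi$ is not locally constant we have $0<|y|\le\eps_0$, and
\[
\frac{\d}{\d t}\frac{|y|}{\eps_0}=\frac v{\eps_0}\Big(-1+\frac{|y|\,|\eps_0'|}{\eps_0}\Big)\le0 .
\]
Thus only the terms $\phi(\xi)+F(\xi)$ of $V$ can increase along the flow, at a rate of at most $v(1+F')$. A jump sends $s$ to $9$ and leaves $y$ unchanged. Since $\Phi_2\le M_2(\xi+|y|)$ at $s=9$, the increment of $V$ is at most $M_1-F$. Consequently
\[
\A_uV\le v(F-M_1-1)-(F-M_1)\le-1 .
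\]
This proves \textbf{H2}.

Finally, every nontrivial jump starts in $\{s>6\}$ and lands in $\{6<s\le9\}$. The modes coincide there, so the landing point lies in both regions $\Theta_{\pm1}$. This gives the no-crossing condition.
\end{proof}

\subsection{Counting the switches}

Start from $x_0=(11,0,0,0)$, and let $T_1$ be the time of the first ring. Under any law, $s_t=11$, $\xi_t=t$ and $\dot y_t=u_t$ for $t<T_1$. At time $T_1$ the coordinate $s$ jumps to $9$, and it then descends to $6$ at unit speed. It never jumps again and is nonincreasing while positive. We have $\xi=T_1$ as long as $2\le s\le9$, and $y$ is constant as long as $2\le s\le6$. So $\eps$ has a constant value $\eps_*\le\eps_1(T_1)$ while $2\le s\le6$.

\begin{lemma}\label{lem:barrier}
Under any law, $N\ge1/\eps_*$ on the event $\{X_t\to0\}$.
\end{lemma}
\begin{proof}
The coordinate $s$ must cross $[4-\eps_*,4+\eps_*]$. During the crossing, $\dot z=u$ and $|\dot s|\le(\eps_*-|z|)_+$. On an interval with constant mode, $s$ therefore decreases by at most $\int_\R(\eps_*-|z|)_+\,\d z=\eps_*^2$. Hence $N+1\ge2/\eps_*$.
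\end{proof}

Put $I_k=[k,k+\frac12]$ for $k\ge0$. Any nonincreasing sequence $e_k\in(0,\frac12]$ has an \emph{interpolation}: a smooth nonincreasing function equal to $e_k$ on $I_k$ and to $e_0$ on $\R_-$, with slope at most $4e_0$ in absolute value.

\begin{theorem}\label{thm:notail}
Let $a_n>0$ with $a_n\to0$. There is a two-mode system in $\R^4$, satisfying \emph{\textbf{H0}--\textbf{H2}} and the no-crossing condition, such that every law that is stabilizing from $x_0$ has
\[
\limsup_{n\to\infty}\frac{\P_{x_0}(N\ge n)}{a_n}=\infty .
\]
In particular, for any nondecreasing unbounded $\chi\ge0$, the system can be chosen so that all these laws have $\E_{x_0}\chi(N)=\infty$.
\end{theorem}
\begin{proof}
Choose strictly increasing positive integers $n_k$ with $a_{n_k}\le e^{-2k}$. Let $J_k=\lceil\log_2(40n_k)\rceil+1$, and let $\pi_k>0$ be the probability of at least $J_k$ rings in unit time. Then choose strictly increasing integers $n_k'\ge2$ with $a_{n_k'}\le\pi_ke^{-2k}$. Take $\eps_1=\frac12$, let $\eps_0$ interpolate $1/(40n_k)$, and let $\eps_2$ interpolate $1/n_k'$. Condition \eqref{eq:widths} holds. Fix a stabilizing law and $k\ge0$.

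\smallskip\noindent\emph{Step 1: keeping $y$ small costs switches.} Let $Z$ be the predictable set of times $t\in I_k$ such that $t\le T_1$, $|y_{t-}|\le2\eps_0(k)$, and fewer than $n_k$ switches occurred before $t$. On each interval with constant mode, $y$ moves monotonically at unit speed. So $Z$ has length at most $4n_k\eps_0(k)=\frac1{10}$, and it is empty when $T_1<k$. By the compensation formula,
\[
\P(T_1\in Z)=\E\,\mathrm{Leb}(Z)\le e^{-k}/10 .
\]
Let $E_k=\{T_1\in I_k,\ |y_{T_1}|>2\eps_0(k)\}$. The event $\{T_1\in I_k\}$ has probability $(1-e^{-1/2})e^{-k}>\frac3{10}e^{-k}$, and it is covered by $\{T_1\in Z\}$, $\{N\ge n_k\}$ and $E_k$. Hence
\begin{equation}\label{eq:dich}
\P(N\ge n_k)\ge e^{-k}/10\qquad\text{or}\qquad\P(E_k)\ge e^{-k}/10 .
\end{equation}

\smallskip\noindent\emph{Step 2: an error in $y$ may cost many more.} On $E_k$, the excess $Y=|y|-\eps_0(k)$ is larger than $1/(40n_k)$ at time $T_1$. It cannot decrease while $s\ge2$. During $[T_1+1,T_1+2]$ we have $s\in[7,8]$, so each ring replaces $Y$ by $Y+\min\{1,Y\}$. With conditional probability $\pi_k$ given $\F_{T_1}$, there are at least $J_k$ such rings. In that case $|y|\ge2$ and $\eps_*=1/n_k'$. Lemma~\ref{lem:barrier} gives $\P(N\ge n_k')\ge\pi_k\P(E_k)$. Together with \eqref{eq:dich}, this shows that
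\[
\max\Big\{\frac{\P(N\ge n_k)}{a_{n_k}},\ \frac{\P(N\ge n_k')}{a_{n_k'}}\Big\}\ge\frac{e^k}{10}\qquad\text{for all }k.
\]
For the last assertion, take $a_n=1/(1+\chi(n))$ and use Markov's inequality.
\end{proof}

\begin{theorem}\label{thm:loglower}
Let $a_n\in(0,1]$ be nonincreasing with $\sum_na_n/n<\infty$. There is a two-mode system in $\R^4$, satisfying \emph{\textbf{H0}--\textbf{H2}} and the no-crossing condition, with $q_n(x_0)\ge a_n$ for all $n\ge1$. Consequently, $1/\log n$ cannot be replaced in Theorem~\ref{thm:log} by any sequence that is $o(1/\log n)$.
\end{theorem}
\begin{proof}
Put $n_k=2+\#\{n:a_n>e^{-k-1}\}$. Let $\eps_1=\eps_2$ interpolate $1/n_k$, and let $\eps_0=\frac12$. Condition \eqref{eq:widths} holds because
\[
\sum_ke^{-k}\log n_k\le C\sum_ke^{-k}\Big(1+\sum_{n:\,a_n>e^{-k-1}}\frac1n\Big)\le C\Big(1+\sum_n\frac{a_n}n\Big).
\]
Given $n$, choose $k\ge0$ with $e^{-k-1}<a_n\le e^{-k}$. Then $n<n_k$. On $\{T_1\ge k\}$ we have $1/\eps_*\ge n_k$, so Lemma~\ref{lem:barrier} gives $q_n(x_0)\ge e^{-k}\ge a_n$.

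Now let $0<\tilde a_n=o(1/\log n)$. Choose increasing integers $i_k\ge8$, $k\ge1$, with $\tilde a_{i_k}\log i_k\le k^{-3}$. The sequence $a_n=\sum_kk^{-2}\id_{\{n\le i_k\}}/\log i_k$ satisfies the assumptions, and $a_{i_k}\ge k\tilde a_{i_k}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:log} applies to the systems of Theorem~\ref{thm:notail}. So each budget $n$ admits a law with failure probability $O(1/\log n)$, while every fixed stabilizing law may have a much heavier tail along a subsequence. The reason is that the choice in \eqref{eq:dich} is made before the amplification is seen, and the right choice depends on $n$.
\end{remark}

\section{Hysteresis switching under nondegenerate noise}\label{sec:elliptic}

The examples above have very degenerate noise. We now consider the opposite case.

\begin{assumption}\leavevmode
\begin{itemize}
\item[\textbf{\emph{H3}}:] We have $p=d$. For every $k$, the drift $f_k$ is bounded, $h_k=0$, and $g_k(x)$ is the identity matrix for $|x|\ge r_0$.
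\end{itemize}
\end{assumption}

\subsection{Design of the switching law and tail estimate}

Hypothesis \textbf{H2} gives no useful bound on the derivatives of $V$, and these determine how often $\sigma_1$ switches. We therefore replace $V$ by the function $U$ of Lemma~\ref{lem:U}, which satisfies
\[
\min_k\A_kU=-1,\qquad0\le U\le V/\delta\qquad\text{on }\{|x|>r_0\}.
\]

\begin{definition}[Switching law $\sigma_U$]
The law alternates between approach phases and local phases, starting with a local phase if $X_0\in\mathsf B$. An \emph{approach phase} lasts until $X$ hits $\mathsf B$. At its start, and whenever $\A_{u_t}U(X_t)$ reaches $-\frac12$, the law selects the least minimizer of $k\mapsto\A_kU(X_t)$.
\end{definition}

This is the rule $\sigma_1$ of~\cite{LG} with the function $U$, the ratio $r=\frac12$ and the inner ball $\mathsf B$. We will bound its number of switches by the elapsed time plus the quadratic variation of $U(X)$, in expectation. The exponent $\frac12$ then comes from the stopping argument behind the weak-type inequality for the martingale square function~\cite{Bu}.

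\begin{lemma}\label{lem:approach}
Assume \emph{\textbf{H0}--\textbf{H3}}. An approach phase started at $x\notin\mathsf B$ ends almost surely. The number $N'$ of switches strictly inside it satisfies $\P_x(N'>n)\le CU(x)/\sqrt n$ for all $n\ge1$.
\end{lemma}
\begin{proof}
Let $\varrho$ be as in Lemma~\ref{lem:U}. For $|y|\ge r_2$, put
\[
G(y)=1+\sup_{B(y,\varrho)}\big(|\nabla U|+|D^2U|\big),
\]
and define $G_0(y)$ in the same way with radius $\varrho/2$. Each $f_k\cdot\nabla U$ is $CG_0(y)$-Lipschitz on $B(y,\varrho/2)$. Fix $c_0\in(0,\varrho/2)$ so small that these functions differ by at most $\frac18$ from their values at $y$ on the closed ball of radius $\eta(y):=c_0/G_0(y)$ about $y$. A mode selected at $y$ then has $\A_uU\le-\frac34$ on this ball. So the phase contains no further switch until $X$ leaves the ball. As $\eta$ is locally bounded below and the coefficients are bounded, switches cannot accumulate.

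Let $\tau$ be the end of the phase. Before $\tau$ we have $-1\le\A_{u_t}U(X_t)\le-\frac12$. Hence $\E\tau\le2U(x)$. For $\lambda>U(x)$, put $\tau_\lambda=\tau\wedge\inf\{t:U(X_t)\ge\lambda\}$. Then
\begin{equation}\label{eq:stop}
\P(\tau_\lambda<\tau)\le\frac{U(x)}\lambda,\qquad\E\int_0^{\tau_\lambda}|\nabla U(X_t)|^2\,\d t\le2\lambda U(x).
\end{equation}
The first bound is the maximal inequality for supermartingales. The second follows from It\^o's formula, since $\A_u(\lambda-U)^2\ge|\nabla U|^2$ before $\tau_\lambda$ and $\lambda^2-(\lambda-U(x))^2\le2\lambda U(x)$.

\smallskip\noindent\emph{Step 1: switches are controlled by $G^2$.} Suppose that a mode is selected at a time $t_i<\tau_\lambda$ at the point $y$. Let $t_i'$ be the earlier of $\tau_\lambda$ and the exit time from $B(y,\eta(y))$. Since the drift is bounded, It\^o's formula for $|X-y|^2$ gives
\[
\eta(y)^2\,\P\big(|X_{t_i'}-y|=\eta(y)\,\big|\,\F_{t_i}\big)\le C\,\E[t_i'-t_i\,|\,\F_{t_i}].
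\]
On $[t_i,t_i']$ we have $G_0(y)\le G(X_t)$. These intervals do not overlap, and every switch is preceded by its own completed exit. So the number $N_\lambda$ of switches in $(0,\tau_\lambda)$ satisfies
\begin{equation}\label{eq:count}
\E N_\lambda\le C\,\E\int_0^{\tau_\lambda}G(X_t)^2\,\d t .
\end{equation}

\smallskip\noindent\emph{Step 2: $G^2$ is controlled by the quadratic variation.} On the compact set $\{r_2\le|y|\le r_2+3\varrho\}$ the function $G$ is bounded. Fix $t$ and condition on $\F_t$, on the event that $t<\tau$ and $y:=X_t$ has $|y|>r_2+3\varrho$. Let $\sigma_t$ be the earlier of $t+1$ and the next exit time from $B(y,3\varrho)$. Then $\sigma_t<\tau$. Put $Y=|U(X_{\sigma_t})-U(y)|$.

By Girsanov's theorem, there is a measure $\mathbb Q$ under which $X$ is a Brownian motion on $[t,\sigma_t]$, and whose density has second moment at most $C$. At time $1$, the density of Brownian motion started at $y$ and killed on leaving $B(y,3\varrho)$ is bounded below on $B(y,2\varrho)$. By the Cauchy--Schwarz inequality,
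\[
\int_{B(y,2\varrho)}|U-U(y)|\le C\,\E^{\mathbb Q}[Y\,|\,\F_t]\le C\,\E[Y^2\,|\,\F_t]^{1/2}.
\]
Combining this with \eqref{eq:interior}, It\^o's formula and $|\A_uU|\le1$, we obtain
\begin{equation}\label{eq:G}
G(X_t)^2\le C+C\,\E\Big[\int_t^{\sigma_t}|\nabla U(X_{t'})|^2\,\d t'\,\Big|\,\F_t\Big].
\end{equation}

\smallskip\noindent\emph{Step 3: conclusion.} By \eqref{eq:harnack}, there is $\lambda'=C(1+\lambda)>\lambda$ such that $t<\tau_\lambda$ implies $\sigma_t\le\tau_{\lambda'}$ in Step~2. Integrate \eqref{eq:G} over these times $t$. Each $t'$ is counted only for $t\in[t'-1,t']$, so \eqref{eq:count} and \eqref{eq:stop} give
\[
\E N_\lambda\le C\,\E\tau+C\,\E\int_0^{\tau_{\lambda'}}|\nabla U(X_t)|^2\,\d t\le C(1+\lambda)U(x).
\]
Therefore $\P(N'>n)\le U(x)/\lambda+C(1+\lambda)U(x)/n$. This also holds trivially when $\lambda\le U(x)$. Take $\lambda=\sqrt n$.
\end{proof}

\begin{theorem}\label{thm:sqrt}
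Under \emph{\textbf{H0}--\textbf{H3}}, the law $\sigma_U$ is stabilizing from every $x\in\R^d$, and
\[
\P_x(N>n)\le\frac{C(1+V(x))}{\sqrt n},\qquad n\ge1 .
\]
\end{theorem}
\begin{proof}
A round consists of an approach phase, possibly empty, and the following local phase. By Lemma~\ref{lem:local}, round $i+1$ starts with probability at most $\alpha^i$. Every approach phase ends. So almost surely some local phase never ends, and $X_t\to0$.

Let $N_i$ count the switches in round $i$, which are at most two more than those inside its approach phase. If the round starts at $y$, summing the tail bound of Lemma~\ref{lem:approach} shows that $\min\{N_i/n,1\}$ has conditional expectation at most $C(1+V(y))/\sqrt n$. All rounds after the first start on the sphere $|y|=l$. It remains to take expectations in $\id_{\{N>n\}}\le\sum_i\min\{N_i/n,1\}$.
\end{proof}

\subsection{Optimality and dwell-time constraints}

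Following~\cite{HM}, we say that a law has an \emph{average dwell time} if there are constants $N_0$ and $\tau_a>0$ such that, almost surely, every interval of length $t$ contains at most $N_0+t/\tau_a$ switches. A positive minimum dwell time is a special case.

\begin{theorem}\label{thm:sqrtlower}
Let $a_n>0$ be nonincreasing with $\sum_na_n/\sqrt n<\infty$. There is a two-mode diffusion on $\R$, satisfying \emph{\textbf{H0}--\textbf{H3}}, such that:
\begin{enumerate}[\upshape(i)]
\item $q_n(4)\ge c_1a_n$ for some $c_1>0$ and all $n\ge1$;
\item no law with an average dwell time is stabilizing from $4$.
\end{enumerate}
Consequently, no choice of law allows $n^{-1/2}$ to be replaced in Theorem~\ref{thm:sqrt} by a sequence that is $o(n^{-1/2})$. Moreover, the system can be chosen so that every law that is stabilizing from $4$ has $\E_4N^\gamma=\infty$ for all $\gamma>\frac12$.
\end{theorem}

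In the example, each mode behaves far from $0$ like a three-dimensional Bessel process, which is transient. The two drifts differ by an oscillation whose amplitude and wavelength are both of order $1/x$. Following this oscillation makes the process return, but it takes about $x^2$ switches per unit time.

\begin{proof}
\emph{Step 1: the system.} Let $(\beta_j)_{j\ge2}$ be positive and summable, with $\frac12\le\beta_{j+1}/\beta_j\le2$. It is chosen in Step~3. Define $A_j\in[\log2,2\log2]$ by $e^{2A_j}=8\beta_j/\beta_{j+1}$. Let $\omega_0$ be the positive multiple of $\sin^4(\pi t)$ with $\int_0^1|\omega_0''|=1$. Put $\omega=0$ on $[0,4]$ and
\[
\omega(x)=A_j8^{-j}\omega_0(2^jx),\qquad2^j\le x\le2^{j+1},\quad j\ge2 .
\]
Then $\omega\in C^3$, and $\omega^{(i)}(x)=O(x^{i-3})$ for $0\le i\le3$, with absolute constants. Also $\int_{2^j}^{2^{j+1}}|\omega''|=A_j$.

Let $f_0$ be continuous, equal to $-x$ on $[0,2]$, affine on $[2,4]$, and equal to $1/x$ on $[4,\infty)$. For $u=\pm1$, set $f_u=f_0+u\omega''$, extended as an odd function, and $g_u(x)=\min\{1,|x|\}$. Then \textbf{H0} and \textbf{H3} hold with $r_0=1$. Hypothesis \textbf{H1} holds with $l=2$ and with $\mathsf V$, $\mu_1$, $\mu_2$, $\nu$ all equal to the square function.

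For $x\ge1$, let $f_*=f_0-|\omega''|=\min_uf_u$. Define its scale function $S$ by $S(2)=0$ and $S'(x)=\exp(-2\int_2^xf_*)$. On $[2^j,2^{j+1}]$ we have $S'\asymp4^{-j}\prod_{2\le i<j}e^{2A_i}\asymp2^j/\beta_j$. The sequence $4^j/\beta_j$ at least doubles at each step. Therefore
\[
\int_1^\infty\frac{\d x}{S'(x)}<\infty,\qquad S(2^j)\le C\,\frac{4^j}{\beta_j}.
\]
Define $V$ on $[1,\infty)$ by $V(1)=1$ and $V'(x)=2S'(x)\int_x^\infty\d y/S'(y)$. Since $V'>0$, we get $\min_u\A_uV=\frac12V''+f_*V'=-1$. Any even nonnegative $C^2$ extension that vanishes exactly at $0$ satisfies \textbf{H2}.

Under any law, $S(X)$ is a submartingale until $X$ leaves $(2,2^j)$, which it does in finite time. Hence, for $j\ge3$,
\begin{equation}\label{eq:climb}
\P_4(X\text{ reaches }2^j)\ge S(4)/S(2^j)\ge C^{-1}4^{-j}\beta_j .
\end{equation}

\smallskip\noindent\emph{Step 2: the effect of one switch.} For $x\ge4$, the function
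\[
H_u(x)=\int_x^\infty y^{-2}e^{-2u\omega'(y)}\,\d y
\]
satisfies $\A_uH_u=0$. We have $e^{-2u\omega'(y)}=1-2u\omega'(y)+O(y^{-4})$, and integration by parts gives $\int_x^\infty y^{-2}\omega'(y)\,\d y=O(x^{-5})$. Thus $H_u(x)=1/x+O(x^{-5})$.

Restart time at a moment when $X=R:=2^j$, $j\ge3$, and condition on the past. While $X\ge R/2$, the process $H_{u_t}(X_t)$ is a bounded martingale between switches, and it changes by $O(R^{-5})$ at each switch. Let $\tau$ be a finite stopping time, no later than the hitting time of $R/2$, and let $N_\tau$ be the number of switches up to $\tau$. Then
\begin{equation}\label{eq:cost}
\E[R/X_\tau]\le1+C_2(1+\E N_\tau)R^{-4},
\end{equation}
where $C_2$ is absolute and, in particular, independent of $(\beta_j)$.

\smallskip\noindent\emph{Step 3: proof of (i).} Fix an integer $j_0\ge2$ with $C_216^{-j_0}\le\frac12$, and put
\[
\beta_j=\sum_{i\ge0}4^ia_{16^i}\,2^{-|j-i-1-j_0|}.
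\]
By Cauchy condensation, $\sum_i4^ia_{16^i}<\infty$, so $(\beta_j)$ has the properties required in Step~1. Given $n$ with $16^i\le n<16^{i+1}$, take $j=i+1+j_0$. For a law with $N\le n$, the right side of \eqref{eq:cost} is at most $\frac32$. So after reaching $2^j$, the state ever returns to $2^{j-1}$ with conditional probability at most $\frac34$. By \eqref{eq:climb},
\[
q_n(4)\ge(4C)^{-1}4^{-j}\beta_j\ge c_1a_{16^i}\ge c_1a_n .
\]

\smallskip\noindent\emph{Step 4: proof of (ii).} Let $\tau$ be the exit time from $(R/2,2R)$. On this interval $|f_u|\le C/R$, so $\A_ue^{Kx/R}\ge R^{-2}$ for a large constant $K$. Dynkin's formula gives $\E\tau\le CR^2$. A law with an average dwell time therefore has $\E N_\tau=O(R^2)$. By \eqref{eq:cost}, it exits at $R/2$ with conditional probability at most $\frac13+O(R^{-2})$. This is at most $\frac25$ for all $j\ge j_1$, for some $j_1\ge3$.

Along the successive dyadic levels $2^j$ visited by $X$, the quantity $(2/3)^j$ is thus a supermartingale as long as $j\ge j_1$. Starting from $2^{j_1}$, the state never reaches $2^{j_1-1}$ with probability at least $\frac13$. By \eqref{eq:climb}, the law is not stabilizing.

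\smallskip
For the consequences, we use \eqref{eq:freeze}. Given $0<\tilde a_n=o(n^{-1/2})$, choose increasing $i_k$ with $\tilde a_{i_k}\sqrt{i_k}\le k^{-3}$, and take $a_n=\sum_kk^{-2}i_k^{-1/2}\id_{\{n\le i_k\}}$. Then $a_{i_k}\ge k\tilde a_{i_k}$. For the moments, take $a_n=n^{-1/2}\log^{-2}(n+1)$.
\end{proof}

\section{Conclusion}

Under the hypotheses of Liang and Guo, almost sure finiteness of the number of switches cannot be improved to a tail or moment bound, and an average dwell time cannot be imposed in general. Two quantitative statements do hold. Under \textbf{H0}--\textbf{H2}, a known budget of $n$ switches gives failure probability $O(1/\log n)$. If \textbf{H3} also holds, one hysteresis law gives the tail $O(n^{-1/2})$. No smaller order is valid in either class.

Some finer questions remain open. We have not shown that the summability conditions in Theorems~\ref{thm:loglower} and~\ref{thm:sqrtlower} are necessary. We also do not know the optimal tail when the diffusion matrix is uniformly elliptic but depends on the mode. Finally, our examples use an unbounded state space, so they give no lower bound for the stochastic master equations also treated in~\cite{LG}.

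\appendix
\section{Appendix}

\paragraph{Moment estimates.} Below, $\Delta^k$ and $P^k$ are as in the proof of Lemma~\ref{lem:reach}, with the same noise for all starting points.

\begin{lemma}\label{lem:moments}
Assume \emph{\textbf{H0}}. There is $C$ such that, for every law, every finite stopping time $\tau$, and all $\eta\le1\le T$:
\begin{enumerate}[\upshape(a)]
\item $\E[\sup_{t\le\eta}|X_{\tau+t}-X_\tau|^2\,|\,\F_\tau]\le C(1+|X_\tau|^2)\eta$;
\item $\E_x\sup_{t\le T}|X_t|^2\le e^{CT}(1+|x|^2)$;
\item $|\E[\Delta^k(x)-\Delta^k(y)]|\le C\eta|x-y|$ and $\E|\Delta^k(x)-\Delta^k(y)|^2\le C\eta|x-y|^2$;
\item $\E[\varphi(X_{\tau+\eta})\,|\,\F_\tau]\ge\min_kP^k\varphi(X_\tau)-C\|\varphi\|_{C^3}(1+|X_\tau|)^3\eta^{3/2}$ for $\varphi\in C_b^3(\R^d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a)--(c) are the usual consequences of the It\^o isometry and the inequalities of Doob and Gronwall~\cite[Chapter~6]{Ap}. They use only the Lipschitz and linear growth constants, which are common to all modes. For (d), hypothesis \textbf{H0} and the finiteness of the jump intensity give
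\[
|\A_k\varphi(y)-\A_k\varphi(x)|\le C\|\varphi\|_{C^3}\big((1+|x|)^2|y-x|+|y-x|^2\big).
\]
Write $x=X_\tau$, and apply Dynkin's formula together with (a). Up to errors of the size stated in (d), the left side of (d) is at least $\varphi(x)+\eta\min_k\A_k\varphi(x)$, and $P^k\varphi(x)$ equals $\varphi(x)+\eta\A_k\varphi(x)$.
\end{proof}

\paragraph{The Bellman equation.} We use the classical estimates for uniformly elliptic linear equations with bounded drift~\cite{GT}.

\begin{lemma}\label{lem:U}
Assume \emph{\textbf{H0}--\textbf{H3}}, and put $\varrho=\min\{1,(r_2-r_0)/5\}$. There is $U\in C^2(\{|x|>r_0\})$ with $0\le U\le V/\delta$ and $\min_k\A_kU=-1$, such that, for all $|y|\ge r_2$,
\begin{align}
\sup_{B(y,3\varrho)}U&\le C\big(1+U(y)\big),\label{eq:harnack}\\
\sup_{B(y,\varrho)}\big(|\nabla U|+|D^2U|\big)&\le C\Big(1+\int_{B(y,2\varrho)}|U-U(y)|\Big).\label{eq:interior}
\end{align}
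\end{lemma}
\begin{proof}
The equation reads $\frac12\Delta U+\min_kf_k\cdot\nabla U=-1$. Any solution also solves a linear equation $\frac12\Delta U+f\cdot\nabla U=-1$, with $f$ measurable and $|f|\le\max_k\|f_k\|_\infty$. Fix $\gamma\in(0,1)$.

For a nonnegative solution on $B(y,4\varrho)$, the bound \eqref{eq:harnack} is Harnack's inequality with a bounded right side~\cite[Theorems~9.20 and~9.22]{GT}. The local maximum principle~\cite[Theorem~9.20]{GT}, applied to $\pm(U-U(y))$, bounds $|U-U(y)|$ on $B(y,\frac74\varrho)$ by the right side of \eqref{eq:interior}. The interior $W^{2,q}$ estimate~\cite[Theorem~9.11]{GT}, with $q$ large, gives the same bound for the $C^{1,\gamma}$ norm of $U-U(y)$ on $B(y,\frac32\varrho)$. Since the $f_k$ are bounded and Lipschitz, this also bounds $\min_kf_k\cdot\nabla U$ in $C^\gamma$. The interior Schauder estimate for the Laplacian then gives \eqref{eq:interior}, together with a $C^{2,\gamma}$ bound.

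For existence, we first work on $\mathcal O=\{r_0<|x|<R\}$ with zero boundary values. Let $\mathcal T$ send $v$ to the solution of $\frac12\Delta U=-1-\min_kf_k\cdot\nabla v$. This map is continuous and compact on $C^{1,\gamma}(\bar{\mathcal O})$. Fixed points of $t\mathcal T$, $0\le t\le1$, solve linear equations with uniformly bounded drift and right side. By the maximum principle and the global $W^{2,q}$ estimate, they are bounded in $C^{1,\gamma}$. The Leray--Schauder theorem~\cite[Theorem~11.3]{GT} therefore gives a classical solution $U_R$.

The equation excludes an interior minimum of $U_R$, so $U_R\ge0$. At an interior maximum of $U_R-V/\delta$ we would have $-1=\min_k\A_kU_R\le\min_k\A_kV/\delta<-1$. Hence $U_R\le V/\delta$. By the interior estimates, a subsequence of $(U_R)$ converges in $C^2_{\rm loc}$ as $R\to\infty$, and its limit is the required $U$.
\end{proof}

\end{document}
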